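\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lo}{\underline{z}}
\newcommand{\up}{\overline{z}}
\DeclareMathOperator{\diiv}{div}
\DeclareMathOperator*{\osc}{osc}

\title{Constrained optimal control with rough coefficients:\\
linear convergence at nearly linear cost for bounded contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimal control of a scalar elliptic equation with $L^\infty$
coefficients on a convex domain in two or three dimensions. The state is
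observed on the whole domain. The control cost is any pointwise convex
function, so bounds, sparsity terms and vanishing regularization are allowed.
We treat two discretizations: piecewise constant controls with generalized
rough polyharmonic splines (GRPS) on a coarse mesh, and a nearest-neighbour
scheme on a uniform fine grid. For both we give a randomized multilevel
iteration that reduces the expected error in the objective by a fixed factor
per state and co-state solve. The factor depends on the coefficients only
through their contrast. It is independent of the mesh size, the control cost
and the active set. For quadratic tracking, piecewise quadratic control costs
and data of bounded size, the discrete problem with $N$ unknowns is solved to
accuracy $\ve$ in $O(N\log^6(N/\ve))$ expected operations, after a
precomputation. On the fine grid the precomputation is nearly linear too, and
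the same bound holds with pointwise state constraints in place of control
constraints. The proof rests on a sign-preserving decomposition of controls
into local transfers of mass, which is stable in the $L^2$ norm of the state.
\end{abstract}

\section{Introduction}

Let $\Omega\subset(0,1)^d$, $d\in\{2,3\}$, be open and convex, and let
$f\in L^2(\Omega)$. Our subject is the fast solution of the optimal control
problem
\begin{equation}\label{eq:ocp}
\min_u\ g(y)+h(u)\quad\text{subject to}\quad
-\diiv(a\nabla y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$ and make three assumptions.

\smallskip
(A1) The matrix $a(x)$ is symmetric and measurable, and $I\le a(x)\le\kappa I$.
The number $\kappa$ is the contrast.

(A2) The functional $g$ is differentiable on $L^2(\Omega)$ and, for some
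$0<M_g\le L_g$ and all $y,v$,
\[
\tfrac12M_g\|v\|^2\le g(y+v)-g(y)-(g'(y),v)\le\tfrac12L_g\|v\|^2 .
\]

(A3) The cost $h$ acts pointwise. For a control with value $u_i$ on the cell
$T_i$ it equals $\sum_i|T_i|h_i(u_i)$, where each
$h_i:\R\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\smallskip

The model case is $g(y)=\frac12\|y-y_d\|^2$ with
$h_i(t)=\frac\alpha2t^2+\alpha_1|t|$ on a closed interval depending on $i$,
and $h_i=+\infty$ off that interval. Both $\alpha\ge0$ and $\alpha_1\ge0$ may
vanish. The interval $\{0\}$ removes a cell from the control region, so that
region can be any union of cells.

Chen, Zeng, Liu and Zhang \cite{CZLZ} discretized \eqref{eq:ocp} by rough
polyharmonic splines \cite{OZB} and their generalization \cite{Owhadi}. They
proved first order convergence without regularity of $a$ or scale separation.
Brenner, Garay and Sung \cite{BGS} analysed a related method based on
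\cite{MP}. The aim in \cite{CZLZ} is to do the fine scale work once and then
optimize at a cost proportional to the number of coarse unknowns. That paper
closes by proposing multilevel methods for fine scale accuracy as well. Its
optimizer, however, is the projected gradient method. In the model case with
mesh size $H$ and $\alpha\le1$, the condition number that governs this method
is of order $(\alpha+H^4)^{-1}$. So a cheap iteration does not give a cheap
solution when $\alpha$ is small.

Without constraints and with full elliptic regularity, multigrid can be made
robust in $\alpha$ \cite{SSZ}. With constraints, most of the literature
preconditions the linear systems of a Newton method \cite{PST,DS,HH}. The
recent bounds of Haaf and Herzog \cite{HH} are uniform in the mesh and the
iterate but depend on $\alpha$. The number of Newton steps is a separate
issue, and for some problems it grows under mesh refinement \cite{PH}. State
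constrained control leads to variational inequalities of fourth order. For
these, Park \cite{Park} proved the scalability of a two-level Schwarz method
in an $H^2$ setting. Nearly linear time algorithms are known for obstacle
problems of second order on graphs \cite{CPW}, while the general separator
method of \cite{DGLSY} needs about $N^{3/2}$ operations for a linear program
on a planar grid. We know of no published method that solves constrained
problems of the form \eqref{eq:ocp} with rough coefficients to high accuracy in
nearly linear time, uniformly in $\alpha$.

Roughness creates a specific obstruction. The natural norm of a control is the
$L^2$ norm of its state. Its dual is the norm $\|\diiv(a\nabla z)\|$ of rough
polyharmonic splines. Subspace correction methods for constrained problems
\cite{Tai,Park} localize a function by multiplying it by a partition of unity.
Here this fails, because $\diiv(a\nabla(\eta z))$ need not lie in $L^2$ for a
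smooth $\eta$. Adapting $\eta$ to $a$ still leaves the product
$a\nabla\eta\cdot\nabla z$ of two rough gradients.

In this paper we remove this obstruction. We consider the GRPS discretization
on a quasi-uniform coarse mesh and a nearest-neighbour discretization on a
uniform fine grid. With $N=H^{-d}$, and with constants that may depend on
$\kappa$, $M_g$, $L_g$ and the shape of the cells, we prove the following.
\begin{itemize}
\item Under (A1)--(A3), a randomized iteration with one state and one co-state
solve per step converges linearly in expectation from every admissible initial
control. The rate is independent of $H$ and $h$ and of the scales present in
$a$ (Theorem~\ref{thm:rate}).
\item For quadratic tracking and piecewise quadratic $h_i$, accuracy $\ve$ in
the discrete problem costs $O(N\log^6(NR/\ve))$ expected operations after a
precomputation. Here $R$ bounds the data and the initial error. On the fine
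grid the precomputation costs $N\log^{O(1)}N$ (Theorem~\ref{thm:cost}).
\item On the fine grid the same bound holds for pointwise state constraints,
if the control is unconstrained and has a quadratic cost
(Theorem~\ref{thm:state}).
\end{itemize}
No assumption is made on the active set.

The method moves control mass within randomly chosen patches of all sizes. Two
estimates make it work. First, every control is a sum of such transfers, with
no cancellation of signs and with a stability constant independent of the
number of levels (Theorem~\ref{thm:dec}). Second, although a single transfer
can have a large effect on the state, its effect is small on average over the
patches (Lemma~\ref{lem:trace}). The exceptional patches are visited more
often.

Several ingredients are borrowed. Mass preserving updates are the distributive
relaxation of \cite{BL}. Sign-preserving decompositions go back to \cite{Rock}
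and are used for random coordinate descent in \cite{NP}. Sampling according to
local curvature follows \cite{Nesterov,GO,KOSZ}, and our multilevel norm is an
operator-adapted form of that in \cite{BPX}. Lemma~\ref{lem:core} is a dead
core estimate in the spirit of \cite{DV,BH}, and obstacle problems were used
to construct cutoff functions in \cite{GM}.

Section~\ref{sec:form} sets up the discrete problems. Section~\ref{sec:norm}
constructs a sparse norm equivalent to that of the state.
Section~\ref{sec:dec} proves the two main estimates. Section~\ref{sec:alg}
gives the algorithm with its convergence and cost, and Section~\ref{sec:con}
concludes.

\subsubsection*{Notation}
For points, $|x|$ is the maximum norm. For sets, $|E|$ is the measure and
$1_E$ the indicator. We put $t_\pm=\max\{\pm t,0\}$ and $\osc=\sup-\inf$.
Positive constants $c,C$ depend only on $d$, $\kappa$, the shape parameter
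$\sigma$ below and, in Section~\ref{sec:alg}, on $M_g$ and $L_g$. Operations
are counted in exact real arithmetic, with random numbers at unit cost.

\section{Formulation of the Discrete Problems}\label{sec:form}

Let $H\le1/2$ be a power of two and $N=H^{-d}$. We treat two settings at once.

\smallskip
\textbf{(C) Coarse mesh.} Here $X=\R^d$, $\Omega$ is a polytope,
$V=H^1_0(\Omega)$ and $a(v,w)=\int a\nabla v\cdot\nabla w$. We extend $a$ by
$I$ outside $\Omega$. The cells $T_i$, $i\ge1$, are the simplices of a
triangulation of $\Omega$.

\textbf{(D) Fine grid.} Here $X=H\Z^d$, each point has measure $H^d$, and
$\Omega$ stands for $\Omega\cap X$. The space $V$ consists of the functions
that vanish off $\Omega$, and
\[
a(v,w)=H^{d-2}\sum_{\{x,x'\}}a_{xx'}\,(v(x)-v(x'))(w(x)-w(x')).
\]
The sum runs over the edges of the grid, and (A1) means
$1\le a_{xx'}\le\kappa$. The cells are the single points of $\Omega$. For
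scalar $a$ on a square, this form is the stiffness form of linear elements on
the right triangle meshes used in \cite{CZLZ}.
\smallskip

For $x\in X$ let $B(x,r)=\{x'\in X:|x'-x|\le r\}$. We assume that there are
points $x_i$ with
\[
B(x_i,\sigma H)\subset T_i\subset B(x_i,H).
\]
In (D) this holds with $\sigma=1/2$. There are at most $CN$ cells, and for a
fixed domain their number is comparable to $N$. Functions in $V$ are extended
by zero. Let $L$ be the self-adjoint operator on $L^2(\Omega)$ defined by
$a(\cdot,\cdot)$ on $V$, and let $G=L^{-1}$. Let $U_H$ be the space of
cellwise constant functions, and let $e_i=1_{T_i}/|T_i|$ be the control of
unit mass on $T_i$.

The GRPS basis function $\phi_i$ minimizes $a(\phi,\phi)$ over $\phi\in V$
subject to $\int_{T_j}\phi=\delta_{ij}$ for all $j$. By the Lagrange
multiplier rule $L\phi_i\in U_H$, so these functions span $V_H=GU_H$. Expanding
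$G1_{T_j}$ in this basis shows that the stiffness matrix
$\mathsf S_{ij}=a(\phi_i,\phi_j)$ satisfies
\begin{equation}\label{eq:Sinv}
(\mathsf S^{-1})_{ij}=(1_{T_i},G1_{T_j}).
\end{equation}
Let $G_H$ be the Galerkin solution operator in $V_H$. It agrees with $G$ on
$U_H$. In (D) we simply have $\phi_i=e_i$ and $G_H=G$. The discrete problem is
\begin{equation}\label{eq:P}
\min_{u\in U_H}J(u),\qquad J(u)=F(u)+h(u),\qquad F(u)=g(G_H(f+u)).
\end{equation}
The gradient $F'(u)\in U_H$ is the cellwise mean of the co-state $G_Hg'(y)$,
where $y=G_H(f+u)$ is the state. By (A2),
\begin{equation}\label{eq:F}
\tfrac12M_g\|Gv\|^2\le F(u+v)-F(u)-(F'(u),v)\le\tfrac12L_g\|Gv\|^2
\qquad(u,v\in U_H).
\end{equation}
Hence \eqref{eq:P} has a unique solution $u_H$.

\begin{remark}
The norm $\|Gu\|$ cannot be replaced by its analogue for the grid Laplacian
$\Delta_H$. In (D), let the conductances of the edges in the first direction
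alternate between $1$ and $2$ along that direction, and let the others equal
$1$. A fixed smooth bump $z$ has $\|\Delta_Hz\|\le C$ and $\|Lz\|\ge c/H$ for
small $H$. So $\|\Delta_H^{-1}L\|=\|L\Delta_H^{-1}\|\ge c/H$, and some $u\neq0$
satisfies $\|\Delta_H^{-1}u\|\ge cH^{-1}\|Gu\|$.
\end{remark}

We use three standard facts, valid in both settings. A subscript $B$ restricts
a norm or the energy to $B$.

\smallskip
\textbf{(F1)} On a cube $B$ of side at most $2r$, the Poincar\'e inequality
$\|v-v_B\|_B^2\le Cr^2a_B(v,v)$ holds, where $v_B$ is the mean. If
$B=B(x,r)$ with $x\notin\Omega$ and $v\in V$, then
$\|v\|_B^2\le Cr^2a_B(v,v)$. Indeed, by convexity $\Omega$ contains at most one
of the points $x\pm x'$, so $v$ vanishes on at least half of $B$.

\textbf{(F2)} If $v$ has locally finite energy, $\eta$ is locally Lipschitz, and
one of them has bounded support, then
$a(\eta v,\eta v)=a(v,\eta^2v)+\Gamma(\eta,v)$. In (C) and (D) respectively,
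\[
\Gamma(\eta,v)=\int v^2\,a\nabla\eta\cdot\nabla\eta,\qquad
\Gamma(\eta,v)=H^{d-2}\sum_{\{x,x'\}}a_{xx'}v(x)v(x')(\eta(x)-\eta(x'))^2 .
\]

\textbf{(F3)} Let $v\in V$ and $Lv\in L^2(\Omega)$. Call a level $t$
\emph{admissible} for $B$ if $t\ge0$ or $B\subset\Omega$. If $t$ is admissible
for $B=B(x,2r)$, then
\[
\sup_{B(x,r)}(v-t)_+\le Cr^{-d/2}\|(v-t)_+\|_B
+Cr^{2-d/2}\|(Lv)_+1_{\{v>t\}}\|_{B\cap\Omega}.
\]
This is De Giorgi's local bound, applied to $(v-t)_+$, which is a subsolution
in $B$ with right hand side $(Lv)_+1_{\{v>t\}}$. For (C) see
\cite[Theorem 8.17]{GT}; moreover $v$ is continuous in $\Omega$
\cite[Theorem 8.22]{GT}. For (D) with zero right hand side it is the mean
value inequality for nonnegative subharmonic functions \cite{Delmotte}. The
general case follows by subtracting the solution of the Dirichlet problem in
$B$ with that right hand side. This solution is bounded by the last term, by
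Stampacchia's truncation argument, which needs only the Sobolev inequality and
$d\le3$.
\smallskip

We also need an inverse inequality.

\begin{lem}\label{lem:inv}
For $u\in U_H$ we have $H^2\|u\|^2\le C(u,Gu)$ and $H^2\|u\|\le C\|Gu\|$.
\end{lem}

\begin{proof}
There is $v\in V$ with the same cell means as $u$ and with
$a(v,v)\le CH^{-2}\|u\|^2$. In (C) take a multiple of a cone function on each
$B(x_i,\sigma H)$, and in (D) take $v=u$. Then
$\|u\|^2=(u,v)=a(Gu,v)\le CH^{-1}(u,Gu)^{1/2}\|u\|$. This is the first
inequality, and the second follows from $(u,Gu)\le\|u\|\|Gu\|$.
\end{proof}

\section{Numerical Homogenization of the State Norm}\label{sec:norm}

The algorithm needs a norm equivalent to $\|Gu\|$ that can be updated quickly
when $u$ changes on one cell. In sums over $r$, and as the size of a cube or
patch, $r$ ranges over $H,2H,4H,\dots,1$. Partition $[0,1)^d\cap X$ into
half-open dyadic cubes $P$ of side $r_P=r$, and set
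\[
Z_r=(I+\beta r^2L)^{-1},\qquad \varphi_P^0=Z_r^2\,1_{P\cap\Omega}.
\]
The constant $\beta\ge1$ is fixed in Theorem~\ref{thm:norm}. Like the GRPS
basis, these functions can be localized.

\begin{lem}\label{lem:loc}
Let $x_P$ be a corner of $P$, let $l\ge2$, and put $D=B(x_P,lr)$. Let $Z_{r,D}$
be the Galerkin approximation of $Z_r$ in $\{v\in V:v=0\text{ off }D\}$. Then
$\|\varphi_P^0-Z_{r,D}^2\,1_{P\cap\Omega}\|\le Ce^{-cl}$, where $c$ and $C$ also
depend on $\beta$.
\end{lem}

\begin{proof}
Put $\|v\|_r^2=\|v\|^2+\beta r^2a(v,v)$ and $\eta=e^{c|x-x_P|/r}$ with $c\le1$.
Since $r\ge H$, we have $|\Gamma(\eta,w)|\le Cc^2r^{-2}\|\eta w\|^2$ in both
settings. For $w=Z_r\xi$ and small $c$, (F2) gives
\[
\|\eta w\|_r^2=(\eta\xi,\eta w)+\beta r^2\Gamma(\eta,w)
\le\|\eta\xi\|\|\eta w\|+\tfrac12\|\eta w\|^2 .
\]
Thus $\|\eta w\|_r\le2\|\eta\xi\|$. Put $w_0=1_{P\cap\Omega}$ and
$w_n=Z_rw_{n-1}$. It follows that $\|\eta w_n\|_r\le C$ for $n=1,2$.

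Let $\vartheta$ be a cutoff with Lipschitz constant $1/r$ that equals $1$ on
$B(x_P,(l-1)r)$ and vanishes off $D$. The function $(1-\vartheta)/\eta$ is
bounded by $Ce^{-cl}$ and has Lipschitz constant at most $Ce^{-cl}/r$. Hence
$\|(1-\vartheta)w_n\|_r\le Ce^{-cl}$, and C\'ea's lemma gives
$\|(Z_r-Z_{r,D})w_{n-1}\|\le Ce^{-cl}$. Finally $\|Z_{r,D}\|\le1$ and
\[
(Z_r^2-Z_{r,D}^2)w_0=(Z_r-Z_{r,D})w_1+Z_{r,D}(Z_r-Z_{r,D})w_0 .\qedhere
\]
\end{proof}

Given a constant $c_0>0$, the lemma with $l=C\log N$ provides functions
$\varphi_P$ such that
\begin{equation}\label{eq:phi}
\operatorname{supp}\varphi_P\subset B(x_P,Cr_P\log N),\qquad
\|\varphi_P-\varphi_P^0\|\le c_0H^4 .
\end{equation}
Only \eqref{eq:phi} is used below, so the local problems may be solved
inexactly. For $n=1,2$ define
\[
q_n(u)=H^{2n}\|u\|^2+\sum_Pr_P^{2n-d}(u,\varphi_P)^2 ,
\]
where the sum includes all levels.

\begin{thm}\label{thm:norm}
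There are constants $\beta$ and $c_0$ such that
$c\,(u,G^nu)\le q_n(u)\le C(u,G^nu)$ for all $u\in U_H$ and $n=1,2$.
\end{thm}

\begin{proof}
First take $\varphi_P=\varphi_P^0$. Let $\Pi_r$ denote averaging over the cubes
of side $r$, and put $w=Z_r^2u$. Then
$\sum_{r_P=r}r^{-d}(u,\varphi^0_P)^2=\|\Pi_rw\|_X^2$. By (F1) this lies between
$\|w\|^2-Cr^2a(w,w)$ and $\|w\|^2$.

Expand $u$ in eigenfunctions of $L$. For an eigenvalue $\lambda$ put
$t_r=\beta r^2\lambda$ and $\Sigma_j=\sum_rt_r^j(1+t_r)^{-4}$. The $t_r$ form a
geometric sequence with ratio $4$, so $\Sigma_1,\Sigma_2,\Sigma_3$ are bounded
by an absolute constant. The form $q_n$ lies between the two diagonal forms
with multipliers
\[
(\beta\lambda)^{-n}\bigl[t_H^n+\Sigma_n-C\beta^{-1}\Sigma_{n+1}\bigr]
\qquad\text{and}\qquad H^{2n}+(\beta\lambda)^{-n}\Sigma_n ,
\]
where $C$ does not depend on $\beta$. The upper bound now follows from
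Lemma~\ref{lem:inv}. For the lower bound, note that $\lambda\ge c$, so $t_1\ge1$
for large $\beta$. Then either $t_H\ge1$ or some $t_r$ lies in $[1,4)$. In both
cases $t_H^n+\Sigma_n\ge5^{-4}$, and for large $\beta$ the bracket is at least
$5^{-4}/2$.

For general $\varphi_P$, \eqref{eq:phi} gives
\[
\sum_Pr_P^{2n-d}(u,\varphi_P-\varphi_P^0)^2
\le c_0^2H^8\|u\|^2\sum_rr^{2n-6}\le\tfrac14H^{2n}\|u\|^2
\]
if $c_0$ is small. By the triangle inequality, $q_n(u)^{1/2}$ changes by at most
half of its value.
\end{proof}

We write $\tn{u}=q_2(u)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$.
By \eqref{eq:phi}, for each $i$ only $O(\log^{d+1}N)$ of the numbers
$(e_i,\varphi_P)$ are nonzero.

\section{Stability Analysis for Local Transfers}\label{sec:dec}

A \emph{patch} of size $r_Q=r$ is a cube $Q=B(x_Q,r)$ with
$x_Q\in r\Z^d\cap[0,1]^d$. Let $I_Q$ be the set of indices $i$ with $x_i\in Q$.
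If $Q\not\subset\Omega$, we add to $I_Q$ the extra index $0$, which represents
the exterior, and we put $e_0=0$. No $I_Q$ is empty. A \emph{transfer on $Q$}
is a control of the form
\[
v=\sum_{i\in I_Q}t_ie_i,\qquad \sum_{i\in I_Q}t_i=0 .
\]
So a transfer preserves mass unless its patch reaches the exterior.

\subsection{Smoothing that preserves local bounds}

We first construct a substitute for a smooth partition of unity.

\begin{lem}\label{lem:core}
There is a constant $K$ with the following property. Let $v\in V$ with
$Lv\in L^2(\Omega)$, and let $x\in\Omega$, $r\ge H$ and $b>0$. Let $t$ be
admissible for $B(x,r)$. If
\begin{equation}\label{eq:core}
v\le t+b\ \text{ on }B(x,r),\qquad
Lv\le-Kbr^{-2}\ \text{ on }B(x,r)\cap\{v>t\},
\end{equation}
then $v(x)\le t$.
\end{lem}

\begin{proof}
We show that \eqref{eq:core} for $(r,b)$ implies \eqref{eq:core} for
$(r/4,b/16)$. This holds for every $r>0$ in (C) and for $r\ge4H$ in (D). Let
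$w=(v-t)_+$. Let $\eta$ be a cutoff with Lipschitz constant $4/r$ that equals
$1$ on $B(x,r/2)$ and vanishes off $B(x,3r/4)$. Then $\eta^2w\in V$ and
$a(w,\eta^2w)\le a(v,\eta^2w)$. By (F2),
\[
0\le a(v,\eta^2w)+\Gamma(\eta,w)\le-Kbr^{-2}\int\eta^2w+Cb^2r^{d-2}.
\]
Therefore $\|w\|^2_{B(x,r/2)}\le b\int\eta^2w\le Cb^2r^d/K$. The last term in
(F3) vanishes, so $w\le CbK^{-1/2}\le b/16$ on $B(x,r/4)$ if $K$ is large. The
ratio $b/r^2$ is unchanged, and the implication follows.

In (C), iteration and continuity give $v(x)\le t$. In (D) we iterate until
$H\le r<4H$. If $v(x)>t$, then $v(x')-v(x)\le b$ for each neighbour $x'$ of $x$.
Hence $Lv(x)\ge-2d\kappa bH^{-2}>-32d\kappa br^{-2}$. This contradicts
\eqref{eq:core} if $K\ge32d\kappa$.
\end{proof}

\begin{lem}\label{lem:smooth}
Let $s:X\to[2H,\infty)$ have Lipschitz constant at most $1/4$, and write
$B_x=B(x,s(x))$. Let $\zeta:X\to\R$ be a Borel function that takes finitely
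many values and vanishes off $\Omega$. Then there is $\tilde\zeta\in V$ with
$L\tilde\zeta\in L^2(\Omega)$ such that, for almost every $x\in\Omega$,
\[
\inf_{B_x}\zeta\le\tilde\zeta(x)\le\sup_{B_x}\zeta,\qquad
|L\tilde\zeta(x)|\le Cs(x)^{-2}\osc_{B_x}\zeta .
\]
\end{lem}

\begin{proof}
For a Borel set $E\subset\Omega$ let $v_E$ be the unique minimizer in $V$ of
\[
\tfrac12a(v,v)+7K\int_\Omega s^{-2}|v-1_E| .
\]
Truncation to $[0,1]$ does not increase this functional, so $0\le v_E\le1$. The
optimality condition is $Lv_E=-7Ks^{-2}\xi$, where $|\xi|\le1$ and
$\xi=\operatorname{sign}(v_E-1_E)$ wherever $v_E\ne1_E$.

Let $x\in\Omega$ and $r=s(x)/2\ge H$. On $B_x$ we have $s\le5r/2$, and so
$7s^{-2}\ge r^{-2}$. Suppose that $B_x\cap E=\emptyset$. Apply
Lemma~\ref{lem:core} with $t=0$ and $b=1$ at each point of $B(x,r)\cap\Omega$.
It shows that $v_E=0$ on $B(x,r)$. If $B_x\subset E$, the same argument for
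$-v_E$ with $t=-1$ shows that $v_E=1$ on $B(x,r)$. In particular, $Lv_E(x)=0$
for almost every $x$ of either kind.

Now put
\[
\tilde\zeta=\int_0^\infty v_{\{\zeta>t\}}\,dt-\int_0^\infty v_{\{\zeta<-t\}}\,dt ,
\]
which is a finite linear combination of functions $v_E$. Fix $x$, and let
$\zeta_1$ and $\zeta_2$ be the infimum and supremum of $\zeta$ on $B_x$. At $x$,
the first integrand equals $1$ for $t<(\zeta_1)_+$ and $0$ for $t>(\zeta_2)_+$.
The second equals $1$ for $t<(\zeta_2)_-$ and $0$ for $t>(\zeta_1)_-$. Hence
$\zeta_1\le\tilde\zeta(x)\le\zeta_2$. Only the remaining values of $t$
contribute to $L\tilde\zeta(x)$. They fill two intervals of total length
$\zeta_2-\zeta_1$, and $|Lv_E|\le7Ks^{-2}$ for every $E$.
\end{proof}

\subsection{A sign-preserving decomposition}

\begin{thm}\label{thm:dec}
Let $u=\sum_{i\ge1}t_ie_i\in U_H$. There are numbers $\theta_{Qi}\ge0$, with
$\sum_Q\theta_{Qi}=1$ whenever $t_i\ne0$, such that each
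$v_Q=\sum_{i\ge1}\theta_{Qi}t_ie_i$ is a transfer on $Q$ and
\begin{equation}\label{eq:dec}
\sum_Qr_Q^{4-d}\|v_Q\|_{L^1}^2\le C\|Gu\|^2 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: duality.} Let $S^\pm=\{i:\pm t_i>0\}$. Let $\mathcal C_Q$ be the
cone of transfers on $Q$ that are nonnegative on the cells of $S^+$,
nonpositive on those of $S^-$, and zero on all other cells. The set
\[
\mathcal B=\Bigl\{\sum_Qv_Q:\ v_Q\in\mathcal C_Q,\quad
\sum_Qr_Q^{4-d}\|v_Q\|_{L^1}^2\le1\Bigr\}
\]
is compact and convex. It suffices to show that $u\in C\|Gu\|\,\mathcal B$,
since the sign conditions then give the weights $\theta_{Qi}$.

Fix $z\in U_H$ with cell values $z_i$. We attach lower and upper bounds to some
points of $X$. The point $x_i$ carries the lower bound $z_i$ if $i\in S^+$, and
the upper bound $z_i$ if $i\in S^-$. Every point outside $\Omega$ carries both
the lower and the upper bound $0$. For $E\subset X$, let $\omega(E)\ge0$ be the
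largest amount by which a lower bound in $E$ exceeds an upper bound in $E$.
Put $\omega(E)=0$ if there is no such pair.

If $\omega(Q)>0$, a maximizing pair gives $v=(e_i-e_j)/2\in\mathcal C_Q$ with
$\|v\|_{L^1}\le1$ and $(v,z)=\omega(Q)/2$. One of the two indices may be $0$.
Optimizing the multiples of these transfers gives
\[
\max_{v\in\mathcal B}(v,z)\ge\tfrac12W,\qquad
W^2=\sum_Qr_Q^{d-4}\omega(Q)^2 .
\]
By the separation theorem it is therefore enough to prove
\begin{equation}\label{eq:dual}
(u,z)\le C\|Gu\|\,W .
\end{equation}

We shall use a covering property. For $x\in\Omega$ and $t\ge H$ there is a patch
$Q$ with
\begin{equation}\label{eq:cover}
x\in Q,\qquad r_Q\le4t,\qquad \omega(B(x,t))\le\omega(Q).
\end{equation}
If $2t\le1$, take the least size $r\ge2t$ and the centre nearest to $x$; then
$B(x,t)\subset Q$. Otherwise take $Q=B(0,1)$, which contains every $x_i$ and an
exterior point.

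\emph{Step 2: conflicts at the mesh scale.} Let
$\delta_i=\omega(B(x_i,16H))$. Put $z_i'=z_i\mp\delta_i$ for $i\in S^\pm$, and
$z_i'=z_i$ otherwise. Let $\omega'$ be the set function defined by $z'$ in
place of $z$. Then $\omega'\le\omega$, and $\omega'$ vanishes on every ball of
radius $8H$. Apply \eqref{eq:cover} with $t=16H$. Each patch obtained in this
way contains a bounded number of the points $x_i$, so
$H^{d-4}\sum_i\delta_i^2\le CW^2$. By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:zz}
(u,z-z')\le C\|u\|\Bigl(H^d\sum_i\delta_i^2\Bigr)^{1/2}\le C\|Gu\|\,W .
\end{equation}
If $\omega'(X)=0$, comparison with an exterior point gives $t_iz_i'\le0$ for all
$i$. Then $(u,z')\le0$ and \eqref{eq:dual} follows. Assume from now on that
$\omega'(X)>0$.

\emph{Step 3: a function between the bounds.} For the bounds given by $z'$, let
$\lo(E)$ be the largest lower bound in $E$ and $\up(E)$ the smallest upper bound
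in $E$. Their values are $-\infty$ and $+\infty$, respectively, if there is no
such bound. Define
\[
\rho(x)=\sup\{t>0:\omega'(B(x,t))=0\}.
\]
This function is finite and $1$-Lipschitz, and $\rho\ge8H$. Write
$B_x^-=B(x,\rho(x)/2)$ and $B_x^+=B(x,2\rho(x))$. By the definition of $\rho$,
$\lo(B_x^-)\le\up(B_x^-)$ and $\up(B_x^+)<\lo(B_x^+)$. Since
$B_x^-\subset B_x^+$, the function $\zeta(x)=\max\{\lo(B_x^-),\up(B_x^+)\}$
satisfies
\begin{equation}\label{eq:zeta}
\lo(B_x^-)\le\zeta(x)\le\up(B_x^-),\qquad
\up(B_x^+)\le\zeta(x)\le\lo(B_x^+).
\end{equation}
It is a Borel function, and its values are among $0$ and the $z'_i$. By the
first pair of inequalities it vanishes off $\Omega$. Let $\tilde\zeta$ be given
by Lemma~\ref{lem:smooth} with $s=\rho/4$.

Let $x\in T_i$ and $x'\in B(x,\rho(x)/4)$. Then
$\frac34\rho(x)\le\rho(x')\le\frac54\rho(x)$, and consequently
\[
|x'-x_i|\le\tfrac14\rho(x)+H\le\tfrac38\rho(x)\le\tfrac12\rho(x'),
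\qquad B_{x'}^+\subset B(x,3\rho(x)).
\]
The first relation says that $x_i\in B_{x'}^-$. By \eqref{eq:zeta},
$\zeta(x')\ge z_i'$ if $i\in S^+$, and $\zeta(x')\le z_i'$ if $i\in S^-$. The
second relation and \eqref{eq:zeta} bound the oscillation of $\zeta$ on
$B(x,\rho(x)/4)$ by $\omega'(B(x,3\rho(x)))$. Lemma~\ref{lem:smooth} now yields
\[
u\,z'\le u\,\tilde\zeta,\qquad
|L\tilde\zeta(x)|\le C\rho(x)^{-2}\,\omega(B(x,3\rho(x)))
\]
almost everywhere in $\Omega$.

\emph{Step 4: summation.} Apply \eqref{eq:cover} with $t=3\rho(x)$. It gives
$|L\tilde\zeta|^2\le C\sum_Qr_Q^{-4}\omega(Q)^21_Q$. Since $|Q|\le Cr_Q^d$, we
get $\|L\tilde\zeta\|\le CW$. Hence
\[
(u,z')\le(u,\tilde\zeta)=(Gu,L\tilde\zeta)\le C\|Gu\|\,W .
\]
Together with \eqref{eq:zz}, this proves \eqref{eq:dual}.
\end{proof}

\subsection{The average effect of a transfer}

Fix an index $i_Q\in I_Q$ for each patch and put
\[
\Lambda_Q=4\max_{i\in I_Q}\tn{e_i-e_{i_Q}}^2 .
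\]
A bound $\Lambda_Q\le Cr_Q^{4-d}$ would match \eqref{eq:dec}. H\"older
regularity is too weak to give it for each patch. The next lemma shows that it
holds on average, up to a logarithm in the plane. Put $\ell_2=\log N$ and
$\ell_3=1$.

\begin{lem}\label{lem:trace}
For every size $r$ we have $\sum_{r_Q=r}\Lambda_Q\le C\ell_d\,r^{4-2d}$.
\end{lem}

\begin{proof}
Let $Q=B(x_Q,r)$ and $Q^*=B(x_Q,12r)$. Let $v=G\xi$ with $\|\xi\|\le1$. If
$B(x_Q,4r)\subset\Omega$, let $t$ be the mean of $v$ on this ball; in this case
$0\notin I_Q$. Otherwise put $t=0$. In that case $B(x_Q,4r)$ lies in a ball of
radius $8r$ that has its centre outside $\Omega$ and is contained in $Q^*$. In
both cases (F1) gives $\|v-t\|^2_{B(x_Q,4r)}\le Cr^2a_{Q^*}(v,v)$.

The cells with index in $I_Q$ lie in $B(x_Q,2r)$. So (F3), applied to $\pm v$
and $\pm t$, shows that for $i,j\in I_Q$
\begin{equation}\label{eq:osc}
(G(e_i-e_j),\xi)^2\le4\sup_{B(x_Q,2r)}|v-t|^2
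\le Cr^{2-d}a_{Q^*}(v,v)+Cr^{4-d}.
\end{equation}

Let $(\lambda_k,\chi_k)$ be the orthonormal eigenpairs of $L$ in increasing
order. The part of $v$ with $\lambda_k>r^{-2}$ has total energy at most $r^2$.
The Cauchy--Schwarz inequality, applied to the other part, gives
\[
a_{Q^*}(v,v)\le2r^2+2\sum_{\lambda_k\le r^{-2}}\lambda_k^{-2}a_{Q^*}(\chi_k,\chi_k).
\]
The right hand side does not depend on $\xi$. We may therefore take the
supremum over $\xi$ in \eqref{eq:osc}, use Theorem~\ref{thm:norm}, and sum over
$Q$. There are $O(r^{-d})$ patches, and the cubes $Q^*$ have bounded overlap.
Thus
\[
\sum_{r_Q=r}\Lambda_Q\le Cr^{4-2d}+Cr^{2-d}\sum_{\lambda_k\le r^{-2}}\lambda_k^{-1}.
\]
Comparison with the continuous or discrete Dirichlet Laplacian of the unit cube
gives $\lambda_k\ge ck^{2/d}$. So the last sum is at most
$C\sum_{k\le Cr^{-d}}k^{-2/d}\le C\ell_d\,r^{2-d}$.
\end{proof}

\section{Algorithm and Complexity}\label{sec:alg}

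\subsection{Numerical algorithm}

By \eqref{eq:F} and Theorem~\ref{thm:norm}, there are constants $0<m\le M$ such
that
\begin{equation}\label{eq:mM}
\tfrac m2\tn v^2\le F(u+v)-F(u)-(F'(u),v)\le\tfrac M2\tn v^2\qquad(u,v\in U_H).
\end{equation}
Given an iterate $u$ and an approximation $p\in U_H$ of $F'(u)$, we work with
the model
\[
\Phi(w)=F(u)+(p,w-u)+M\tn{w-u}^2+h(w).
\]
Fix $w$ with $h(w)<\infty$. Put $\psi_0=0$ and, for $i\ge1$,
\[
\psi_i(t)=t\bigl[(p,e_i)+2M\langle w-u,e_i\rangle\bigr]
+|T_i|\bigl[h_i(w_i+t/|T_i|)-h_i(w_i)\bigr].
\]
Each $\psi_i$ is convex and vanishes at $0$. For $v=\sum_it_ie_i$ we have
\begin{equation}\label{eq:expand}
\Phi(w+v)-\Phi(w)=\sum_i\psi_i(t_i)+M\tn v^2 .
\end{equation}
The \emph{local problem} on a patch $Q$ chooses a mass $s$, the amounts $s_i^-$
to be removed, and the amounts $s_i^+$ to be added:
\begin{equation}\label{eq:local}
D_Q=\min\Bigl\{\sum_{i\in I_Q}\bigl[\psi_i(s_i^+)+\psi_i(-s_i^-)\bigr]+M\Lambda_Qs^2:\ 
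s_i^\pm\ge0,\ \sum_{i\in I_Q}s_i^+=\sum_{i\in I_Q}s_i^-=s\Bigr\}.
\end{equation}
If $\Lambda_Q>0$, the minimum is attained because each $\psi_i$ has an affine
minorant. If $\Lambda_Q=0$, then $I_Q$ has one element and $s=0$ is optimal.
Always $D_Q\le0$. The patches are drawn with frequencies
\[
\nu_Q=1+r_Q^{d-4}\Lambda_Q,\qquad \nu=\sum_Q\nu_Q .
\]

\begin{quote}
\textbf{Algorithm 1.}

\textbf{STEP 1.} Choose $u^0\in U_H$ with $h(u^0)<\infty$ and a tolerance
$\ve_0\ge0$. Set $k=0$.

\textbf{STEP 2.} Put $u=u^k$. Solve the state and co-state equations to obtain
$p\in U_H$ with $\|p-F'(u)\|\le H^2\ve_0$. Set $w=u$.

\textbf{STEP 3.} Repeat the following $\lceil\nu\rceil$ times. Draw a patch $Q$
with probability $\nu_Q/\nu$, independently of earlier draws. Solve
\eqref{eq:local} at the current $w$, and add
$\sum_{i\in I_Q}(s_i^+-s_i^-)e_i$ to $w$.

\textbf{STEP 4.} Set $u^{k+1}=w$, increase $k$ by one, and return to STEP 2.
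\end{quote}

\subsection{Convergence}

\begin{lem}\label{lem:step}
No update in STEP 3 increases $\Phi$. Moreover, there is a constant
$\tau\in(0,1]$ such that a single update $w\mapsto w'$ satisfies, conditionally
on the past,
\[
\E\,\Phi(w')-\min\Phi\le(1-\tau/\nu)\,(\Phi(w)-\min\Phi).
\]
\end{lem}

\begin{proof}
Since the added and removed masses are equal,
$w'-w=\sum_{i\in I_Q}(s_i^+-s_i^-)(e_i-e_{i_Q})$. Hence
$\tn{w'-w}^2\le\Lambda_Qs^2$. The numbers $0$ and $s_i^+-s_i^-$ lie in
$[-s_i^-,s_i^+]$ and have the same sum as its endpoints. So convexity gives
$\psi_i(s_i^+-s_i^-)\le\psi_i(s_i^+)+\psi_i(-s_i^-)$. By \eqref{eq:expand},
\begin{equation}\label{eq:descent}
\Phi(w')-\Phi(w)\le D_Q\le0 .
\end{equation}

Let $w^*$ minimize $\Phi$, and decompose $w^*-w=\sum_it_ie_i$ by
Theorem~\ref{thm:dec}. By Theorem~\ref{thm:norm} there is a constant $C_1\ge1$
with
\[
\sum_Qr_Q^{4-d}\|v_Q\|_{L^1}^2\le C_1\tn{w^*-w}^2 .
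\]
Put $\tau=1/C_1$. In \eqref{eq:local}, take for $s_i^\pm$ the positive and
negative parts of the coefficients of the transfer $(\tau/\nu_Q)v_Q$. If
$0\in I_Q$, this includes the coefficient of $e_0$ that balances the mass. Then
$s\le(\tau/\nu_Q)\|v_Q\|_{L^1}$. We have
$\psi_i(\theta t)\le\theta\psi_i(t)$ for $0\le\theta\le1$, and
$\Lambda_Q/\nu_Q\le r_Q^{4-d}$. Therefore
\[
\nu_QD_Q\le\tau\sum_i\theta_{Qi}\psi_i(t_i)+M\tau^2r_Q^{4-d}\|v_Q\|^2_{L^1}.
\]
Summing over $Q$ and using \eqref{eq:expand}, we obtain
\[
\sum_Q\nu_QD_Q\le\tau\Bigl[\sum_i\psi_i(t_i)+M\tn{w^*-w}^2\Bigr]
=\tau\bigl(\Phi(w^*)-\Phi(w)\bigr).
\]
Divide by $\nu$ and apply \eqref{eq:descent}.
\end{proof}

\begin{thm}\label{thm:rate}
Assume \textup{(A1)--(A3)}, in setting \textup{(C)} or \textup{(D)}. There are
constants $\gamma\in(0,1)$ and $C$, depending only on $d,\kappa,\sigma,M_g,L_g$,
such that the errors $E_k=J(u^k)-J(u_H)$ of Algorithm~1 satisfy
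\[
\E\,E_k\le(1-\gamma)^kE_0+C\ve_0^2 .
\]
For every realization, all iterates satisfy the constraints,
$E_{k+1}\le E_k+C\ve_0^2$, and
\begin{equation}\label{eq:norms}
\|G(u^k-u_H)\|^2+H^4\|u^k-u_H\|^2\le CE_k .
\end{equation}
\end{thm}

\begin{proof}
Let $u=u^k$. The optimality of $u_H$ and \eqref{eq:mM} give
$\frac m2\tn{u-u_H}^2\le E_k$. This proves \eqref{eq:norms}.

Since $H^2\|v\|\le\tn v$, the error in the gradient satisfies
\[
|(p-F'(u),v)|\le\ve_0\tn v\le\tfrac M2\tn v^2+\frac{\ve_0^2}{2M}.
\]
Together with \eqref{eq:mM}, this shows that for all $w$
\begin{equation}\label{eq:model}
J(w)-\frac{\ve_0^2}{2M}\le\Phi(w)\le J(w)+\tfrac32M\tn{w-u}^2+\frac{\ve_0^2}{2M}.
\end{equation}
By Lemma~\ref{lem:step}, $\Phi(u^{k+1})\le\Phi(u)=J(u)$. Thus
$h(u^{k+1})<\infty$ and $E_{k+1}\le E_k+\ve_0^2/(2M)$.

Now insert $w=u+t(u_H-u)$ with $t=m/(6M)$ in the right inequality of
\eqref{eq:model}. By the convexity of $J$,
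\[
\min\Phi\le J(u)-tE_k+\frac{3Mt^2}{m}E_k+\frac{\ve_0^2}{2M}
=J(u)-\frac m{12M}E_k+\frac{\ve_0^2}{2M}.
\]
Applying Lemma~\ref{lem:step} $\lceil\nu\rceil$ times gives, conditionally on
$u$ and $p$,
\[
\E\,\Phi(u^{k+1})\le J(u)-(1-e^{-\tau})\bigl(J(u)-\min\Phi\bigr).
\]
With the left inequality of \eqref{eq:model} we conclude that
$\E\,E_{k+1}\le(1-\gamma)\E\,E_k+\ve_0^2/M$, where
$\gamma=(1-e^{-\tau})m/(12M)$. The theorem follows by induction.
\end{proof}

\subsection{Computational cost}

Call a proper convex function of one variable \emph{piecewise quadratic} if its
domain is a closed interval on which it is continuous and consists of at most
$n_0$ polynomial pieces of degree at most two. The number $n_0$ is fixed, and
the constants in operation counts may depend on it.

\begin{lem}\label{lem:sweep}
If the $h_i$ are piecewise quadratic and the numbers $(e_i,\varphi_P)$ and
$\Lambda_Q$ are stored, then STEP 3 takes $O(N\log^5N)$ expected operations.
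\end{lem}

\begin{proof}
We maintain $w$ and the numbers $(w-u,\varphi_P)$. Then forming one function
$\psi_i$, or changing one value of $w$, costs $O(\log^{d+1}N)$.

Let $n\le C(r_Q/H)^d$ be the size of $I_Q$. For fixed $s$, problem
\eqref{eq:local} splits into two infimal convolutions
\[
\Psi^\pm(s)=\min\Bigl\{\sum_{i\in I_Q}\psi_i(\pm s_i):\ s_i\ge0,\ \sum_{i\in I_Q}s_i=s\Bigr\}.
\]
The inverse of the subdifferential of $\Psi^\pm$ is the sum of the inverse
subdifferentials of its $n$ terms, each restricted to $[0,\infty)$. These are
monotone piecewise affine graphs with $O(1)$ breakpoints each. Sorting the
breakpoints therefore gives $\Psi^\pm$, with $O(n)$ pieces, in $O(n\log N)$
operations. One further pass minimizes $\Psi^+(s)+\Psi^-(s)+M\Lambda_Qs^2$ and
recovers the $s_i^\pm$. Drawing a patch costs $O(\log N)$.

An update on $Q$ thus costs $O((r_Q/H)^d\log^{d+1}N)$. The expected number of
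visits to $Q$ is at most $2\nu_Q$. By Lemma~\ref{lem:trace},
\[
\sum_Q\nu_Q(r_Q/H)^d\le C\sum_r(r/H)^d\,\ell_d\,r^{-d}\le CN\ell_d\log N .
\]
Finally, $\ell_d\log^{d+2}N=\log^5N$ for both $d=2$ and $d=3$.
\end{proof}

For STEP 2 let $\mathsf M_{ij}=(\phi_i,\phi_j)$ be the mass matrix. In (D),
$\mathsf S$ and $\mathsf M$ are sparse. In (C) we use the exponential decay of
the GRPS basis \cite{Owhadi} (see also \cite[Section 3]{CZLZ}):
\[
a_{\Omega\setminus B(x_i,t)}(\phi_i,\phi_i)\le Ce^{-ct/H}a(\phi_i,\phi_i)\qquad(t>0).
\]
Comparison with a cone function gives $a(\phi_i,\phi_i)\le CH^{-d-2}$. The $L^2$
norm of $\phi_i$ decays in the same way, by the Poincar\'e inequality on the
cells $T_j$, $j\ne i$, on which $\phi_i$ has mean zero. Every point is at
distance at least $|x_i-x_j|/2$ from $x_i$ or from $x_j$. Hence
\begin{equation}\label{eq:decay}
|\mathsf S_{ij}|+|\mathsf M_{ij}|\le CH^{-d-2}e^{-c|x_i-x_j|/H}.
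\end{equation}

Given $R\ge1$ and $0<\ve<1/2$, put $\ell=\log(NR/\ve)$. The
\emph{precomputation} stores the nonzero numbers $(e_i,\varphi_P)$ and the
$\Lambda_Q$. It also stores the entries of $\mathsf S$ and $\mathsf M$ with
$|x_i-x_j|\le CH\ell$, to accuracy $e^{-C\ell}$. In (C) these entries are
supplied by the localized GRPS basis of \cite{Owhadi,CZLZ}. Nothing in the
precomputation depends on $f$, $y_d$, the control cost or the constraints.

\begin{thm}\label{thm:cost}
Assume \textup{(A1)} and \textup{(A3)} with piecewise quadratic $h_i$, and let
$g(y)=\frac12\|y-y_d\|^2$. Suppose that $\|f\|$, $\|y_d\|$, $\|u^0\|$ and
$J(u^0)-J(u_H)$ are at most $R$. Let the load vectors $\mathsf f_i=(f,\phi_i)$
and $\mathsf d_i=(y_d,\phi_i)$ be given. In either setting, after the
precomputation, Algorithm~1 finds a control $u$ that satisfies the constraints
and
\[
\E\bigl[J(u)-J(u_H)+\|u-u_H\|^2\bigr]\le\ve
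\]
in $O(N\log^6(NR/\ve))$ expected operations. In setting \textup{(D)} the
precomputation takes $N\log^{O(1)}N$ expected operations. The constants depend
only on $d$, $\kappa$, $\sigma$ and $n_0$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:rate} it suffices to run $k_*=\lceil C\ell\rceil$ iterations
with $\ve_0^2=cH^4\ve/k_*$. Then $E_k\le R+1$ in every realization, and
\eqref{eq:norms} gives $\|u^k\|\le CRH^{-2}$.

If $\mathsf u$ is the vector of cell values of $u$, the value of $F'(u)$ on
$T_i$ is $\mathsf p_i/|T_i|$, where
\[
\mathsf S\mathsf y=\mathsf f+\mathsf u,\qquad
\mathsf S\mathsf p=\mathsf M\mathsf y-\mathsf d .
\]
The norms of $\mathsf S$, $\mathsf S^{-1}$, $\mathsf M$ and of these vectors are
bounded by fixed powers of $NR$. So errors of size $e^{-C\ell}$ in the matrices
and in the two solves meet the tolerance of STEP 2. By \eqref{eq:decay}, the
stored matrices are accurate enough. They have $O(N\ell^d)$ nonzero entries.

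By \eqref{eq:Sinv} and Theorem~\ref{thm:norm} with $n=1$, the matrix of $q_1$
in the basis $1_{T_i}$ is spectrally equivalent to $\mathsf S^{-1}$. It can be
applied in $O(N\log^{d+1}N)$ operations. A damped Richardson iteration with
this preconditioner solves each system in $O(\ell)$ steps. Thus STEP 2 costs
$O(N\ell^{d+2})$. With Lemma~\ref{lem:sweep}, each of the $k_*$ iterations
costs $O(N\ell^5)$ in expectation.

In (D), each $\varphi_P$ requires two sparse symmetric diagonally dominant
systems with $O((r_P/H)^d\log^dN)$ unknowns, solved to relative accuracy
$N^{-C}$. By \cite{ST}, such a system with $n$ nonzero entries can be solved to
relative accuracy $\delta$ in the energy norm in expected time
$n\log^{O(1)}n\,\log(1/\delta)$. Summing over $P$ gives $N\log^{O(1)}N$. The
$\Lambda_Q$ are then obtained from their definition in $O(N\log^{d+2}N)$
operations.
\end{proof}

If $h\ge0$ and $h(0)=0$, we may take $u^0=0$. Then $J(u^0)-J(u_H)\le F(0)$, so
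$R$ depends only on $\|f\|$ and $\|y_d\|$. In the model case with $0$
admissible, the whole bound is thus independent of $\alpha\ge0$, of
$\alpha_1\ge0$, of the control bounds and of the control region.

\subsection{State constraints}

In setting (D), consider the problem
\begin{equation}\label{eq:state}
\min\ \tfrac12\|u\|^2+H^d\sum_ig_i(y(x_i))\quad\text{subject to}\quad Ly=f+u ,
\end{equation}
where the $g_i\ge0$ are convex and piecewise quadratic. Their domains express
arbitrary pointwise bounds on the state, and a weight on $\|u\|^2$ can be
absorbed into them. The problem has a unique solution $(\bar y,\bar u)$.

\begin{thm}\label{thm:state}
In setting \textup{(D)}, assume \textup{(A1)}, and suppose that $\|f\|$ and the
optimal value of \eqref{eq:state} are at most $R$. Then a pair $(\hat y,\hat u)$
that satisfies the state equation and the state constraints exactly, with
$\E\|\hat u-\bar u\|^2\le\ve$, can be computed in $O(N\log^6(NR/\ve))$ expected
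operations. This follows a precomputation of expected cost $N\log^{O(1)}N$.
\end{thm}

\begin{proof}
The convex conjugates $g_i^*$ are piecewise quadratic with $O(n_0)$ pieces.
Hence
\[
J^*(\mu)=\tfrac12\|G\mu-f\|^2+H^d\sum_ig_i^*(\mu_i)
\]
has the form treated in Theorem~\ref{thm:cost}, with zero forcing and target
$f$. Let $\bar\mu$ be its minimizer. Put $u=-G\bar\mu$ and $y=G(f+u)$. The
optimality condition for $\bar\mu$ reads $y(x_i)\in\partial g_i^*(\bar\mu_i)$,
that is, $\bar\mu_i\in\partial g_i(y(x_i))$. Together with $u+G\bar\mu=0$, this
is the optimality condition for \eqref{eq:state}. So $(y,u)=(\bar y,\bar u)$.

The identity $g_i^*(\bar\mu_i)=\bar\mu_i\bar y(x_i)-g_i(\bar y(x_i))$ shows that
$\frac12\|f\|^2-J^*(\bar\mu)$ is the optimal value of \eqref{eq:state}. Also
$g_i^*(0)=-\inf g_i\le0$. Therefore $J^*(0)-J^*(\bar\mu)\le R$.

Apply Theorem~\ref{thm:cost} with initial value $0$ and accuracy $cH^4\ve$, and
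call the result $\mu$. Two more linear solves give an approximation $\tilde y$
of $G(f-G\mu)$ with $\E\|\tilde y-\bar y\|^2\le CcH^4\ve$. Let $\hat y(x_i)$ be
the projection of $\tilde y(x_i)$ onto the domain of $g_i$, and put
$\hat u=L\hat y-f$. The projection does not increase the distance to $\bar y$,
and $\|L\|\le4d\kappa H^{-2}$. The claim follows for small $c$.
\end{proof}

\begin{remark}
Take $f=0$. On an arbitrary set of nodes let $g_i$ be $0$ at a prescribed value
and $+\infty$ otherwise, and let $g_i=0$ at the other nodes. Then
\eqref{eq:state} minimizes $\|Ly\|$ among interpolants. So
Theorem~\ref{thm:state} computes the grid version of the rough polyharmonic
spline of \cite{OZB} in nearly linear time, however irregular the nodes are.
For constant conductances the theorem covers the finite difference obstacle
problem for a simply supported square plate.
\end{remark}

\section{Conclusions}\label{sec:con}

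For coefficients of bounded contrast, neither roughness, nor pointwise control
constraints, nor the absence of regularization prevents the solution of the
discrete tracking problem to high accuracy at nearly linear cost. For the GRPS
discretization this is the cost after the fine scale precomputation. For the
nearest-neighbour scheme on the fine grid it is the total cost, and state
constraints may replace the control constraints.

The results are theoretical, and we have not tested the algorithm numerically.
The constants depend on the contrast, so the bounds give no practical guarantee
for media such as the SPE10 example in \cite{CZLZ}. The proofs do not cover
observation on a subdomain, or control and state constraints imposed together.
Lemma~\ref{lem:smooth} uses the maximum principle, so elasticity and Stokes
problems would need a different decomposition.

\begin{thebibliography}{99}\small

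\bibitem{BH} I. Blank and Z. Hao, The mean value theorem and basic properties
of the obstacle problem for divergence form elliptic operators,
\emph{Comm. Anal. Geom.} 23 (2015).

\bibitem{BPX} J. H. Bramble, J. E. Pasciak and J. Xu, Parallel multilevel
preconditioners, \emph{Math. Comp.} 55 (1990).

\bibitem{BL} A. Brandt and A. A. Lubrecht, Multilevel matrix multiplication and
fast solution of integral equations, \emph{J. Comput. Phys.} 90 (1990).

\bibitem{BGS} S. C. Brenner, J. C. Garay and L.-Y. Sung, A multiscale finite
element method for an elliptic distributed optimal control problem with rough
coefficients and control constraints, \emph{J. Sci. Comput.} (2024).

\bibitem{CPW} L. Chen, R. Peng and D. Wang, 2-norm flow diffusion in
near-linear time, \emph{Proc. FOCS} 2021.

\bibitem{CZLZ} Y. Chen, J. Zeng, X. Liu and L. Zhang, Optimal control for
multiscale elliptic equations with rough coefficients, arXiv:1901.10624.

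\bibitem{Delmotte} T. Delmotte, In\'egalit\'e de Harnack elliptique sur les
graphes, \emph{Colloq. Math.} 72 (1997).

\bibitem{DV} J. I. D\'iaz and L. V\'eron, Local vanishing properties of
solutions of elliptic and parabolic quasilinear equations,
\emph{Trans. Amer. Math. Soc.} 290 (1985).

\bibitem{DGLSY} S. Dong, G. Goranci, L. Li, S. Sachdeva and G. Ye, Fast
algorithms for separable linear programs, arXiv:2310.16351.

\bibitem{DS} A. Dr\u ag\u anescu and J. Saraswat, Optimal-order preconditioners
for linear systems arising in the semismooth Newton solution of a class of
control-constrained problems, arXiv:1411.6065.

\bibitem{GM} N. Gigli and S. Mosconi, The abstract Lewy--Stampacchia inequality
and applications, \emph{J. Math. Pures Appl.} 104 (2015).

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial
Differential Equations of Second Order}, Springer, 2001.

\bibitem{GO} M. Griebel and P. Oswald, Greedy and randomized versions of the
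multiplicative Schwarz method, \emph{Linear Algebra Appl.} 437 (2012).

\bibitem{HH} N. Haaf and R. Herzog, Preconditioned latent variable proximal
point method for optimal control problems with control constraints,
arXiv:2610.16678.

\bibitem{KOSZ} J. A. Kelner, L. Orecchia, A. Sidford and Z. A. Zhu, A simple,
combinatorial algorithm for solving SDD systems in nearly-linear time,
\emph{Proc. STOC} 2013.

\bibitem{MP} A. M{\aa}lqvist and D. Peterseim, Localization of elliptic
multiscale problems, \emph{Math. Comp.} 83 (2014).

\bibitem{NP} I. Necoara and A. Patrascu, A random coordinate descent algorithm
for optimization problems with composite objective function and linear coupled
constraints, \emph{Comput. Optim. Appl.} 57 (2014).

\bibitem{Nesterov} Yu. Nesterov, Efficiency of coordinate descent methods on
huge-scale optimization problems, \emph{SIAM J. Optim.} 22 (2012).

\bibitem{Owhadi} H. Owhadi, Multigrid with rough coefficients and
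multiresolution operator decomposition from hierarchical information games,
\emph{SIAM Rev.} 59 (2017).

\bibitem{OZB} H. Owhadi, L. Zhang and L. Berlyand, Polyharmonic homogenization,
rough polyharmonic splines and sparse super-localization,
\emph{ESAIM Math. Model. Numer. Anal.} 48 (2014).

\bibitem{PH} I. P. A. Papadopoulos and M. Hinterm\"uller, Mesh-dependent
iteration count growth in primal-dual active set strategies, arXiv:2607.26622.

\bibitem{Park} J. Park, Additive Schwarz methods for fourth-order variational
inequalities, arXiv:2301.07260.

\bibitem{PST} M. Porcelli, V. Simoncini and M. Tani, Preconditioning of
active-set Newton methods for PDE-constrained optimal control problems,
\emph{SIAM J. Sci. Comput.} 37 (2015).

\bibitem{Rock} R. T. Rockafellar, The elementary vectors of a subspace of
$\R^N$, in \emph{Combinatorial Mathematics and its Applications}, University of
North Carolina Press, 1969.

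\bibitem{SSZ} J. Sch\"oberl, R. Simon and W. Zulehner, A robust multigrid
method for elliptic optimal control problems, \emph{SIAM J. Numer. Anal.} 49
(2011).

\bibitem{ST} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for
preconditioning and solving symmetric, diagonally dominant linear systems,
\emph{SIAM J. Matrix Anal. Appl.} 35 (2014).

\bibitem{Tai} X.-C. Tai, Rate of convergence for some constraint decomposition
methods for nonlinear variational inequalities, \emph{Numer. Math.} 93 (2003).

\end{thebibliography}
\end{document}
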